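\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Es}{\mathbb{E}^{*}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\bx}{\bm{x}}
\newcommand{\bg}{\bm{g}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\pto}{\rightarrow_p}
\newcommand{\geepers}{\textsc{geepers}}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{ass}{Assumption}

\title{GEEPERs Revisited: A Short Proof using Conditional Expectations and Independent Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal effects are average causal effects for subgroups defined by how subjects would respond to a treatment offer. Under one-way noncompliance, the \geepers{} method of Sales, Vanacore and Ottmar estimates them by least squares, with principal scores standing in for the missing subgroup indicators. Its consistency and asymptotic normality were derived from a system of moment calculations and the general theory of M-estimation. We give a short, self-contained proof. Its main observation is that the scores are fit in one arm of the experiment and used only in the other, so Markov's inequality controls the effect of estimating them and no uniform convergence is needed. The proof also removes a linear independence hypothesis and extends consistency to nonparametric scores. It covers the version with covariate interactions as well, under a rank condition that we show cannot be omitted.
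\end{abstract}

\section{Introduction}

When a school offers tutoring to a random half of its students, only some of them attend. The offer may matter to both kinds of student, and an evaluator may want a separate effect estimate for each. The obstacle lies in the control arm, where nothing records who would have attended.

\citet{frangakis} called such subgroups principal strata. Effects within them can be estimated under an exclusion restriction \citep{air}, with a parametric mixture model \citep{ir}, or, under principal ignorability, with principal scores, the probabilities of stratum membership given covariates \citep{follmann,jostuart,dinglu}. \citet{joffe} studied such scores as regressors. Another line of work obtains identification by restricting how covariates enter the outcome model \citep{jo,ding2011,jd}.

Building on that line, \citet{svo}, henceforth SVO, proposed \geepers{}: fit principal scores in the treatment arm, substitute them for stratum membership in the control arm, and run ordinary least squares (OLS). Their main theorem, Proposition~2 of that paper, states that the resulting estimators are consistent and jointly asymptotically normal, with a sandwich variance. They derive it from their Proposition~3, which allows covariate interactions. The proof computes the mean outcome in each arm, assembles eight blocks of moment equations, and then invokes the general consistency and normality theorems of \citet{bs}. We know of no other proof written for this estimator. One could instead apply the standard theory of two-step estimators (\citealp{pagan}; \citealp[\S6]{nm}; \citealp[App.~6A]{wooldridge}; see also \citealp{boe}). Either route controls sample averages over a whole set of parameter values, since in general the same observations are used to estimate a parameter and to evaluate a function at the estimate.

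This paper shows that \geepers{} needs none of that control. The argument is simplified in three ways. First, the imputed regressor is a conditional expectation, which gives all the moment equations at once. Second, the OLS equations are linear, so they can be solved exactly in place of an appeal to M-estimation theory. Third, and most important, no subject who helps to fit the scores ever has a score imputed. Given the treatment arm, the fitted score is a fixed function applied to independent data. What remains requires only Markov's inequality, the law of large numbers, the central limit theorem and Slutsky's lemma.

Each device is known. The first is regression calibration \citep{prentice,carroll}. It appears arm by arm in SVO's proof, and it underlies \citet[Proposition~1]{jd} and \citet{kurbucz}, who takes the scores as given. The second is the usual starting point for generated regressors \citep{pagan}. The third is the conditioning argument of sample splitting (\citealp{schick}; \citealp[Lemma~6.1]{dml}), and independent stages also feature in two-sample instrumental variables \citep{ak}. Our contribution is to notice that \geepers{} already splits the sample, and to reduce the proof accordingly.

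Section~\ref{sec:background} fixes notation, Section~\ref{sec:geepers} states two lemmas and the theorem, and Section~\ref{sec:discussion} discusses consequences. The complete proof occupies Appendices~\ref{app:l1}--\ref{app:main}. The rest of the appendix treats interactions and standard errors, and checks that our regularity conditions follow from SVO's.

\section{Background}\label{sec:background}

Subjects $i=1,\dots,n$ are independent draws from one population, and we usually omit the index. Each has covariates $\bx$, an assignment $Z\in\{0,1\}$, potential outcomes $Y_T,Y_C$, and potential uptake indicators $S_T,S_C\in\{0,1\}$. The observed record is $(Y,Z,S,\bx)$, where $Y=ZY_T+(1-Z)Y_C$ and $S=ZS_T+(1-Z)S_C$.

\begin{ass}[Strong Monotonicity]\label{ass:sm}
$S_C=0$, so that $S=ZS_T$.
\end{ass}

\begin{ass}[Randomization]\label{ass:rand}
$Z$ is independent of $(Y_T,Y_C,S_T,\bx)$, and $0<\Pr(Z=1)<1$.
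\end{ass}

The targets are the principal effects $\tau^s=\EE[Y_T-Y_C\mid S_T=s]$ for $s=0,1$. We write $\Pn$ for the average over the $n$ subjects and $|\cdot|$ for the Euclidean norm of a vector or matrix. Random variables are \emph{linearly independent} if no nontrivial linear combination of them is zero almost surely.

\subsection{Principal Scores}

The principal score is $e=e(\bx)=\Pr(S_T=1\mid\bx)$.

\begin{ass}[Variable Principal Scores]\label{ass:vps}
The distribution of $e(\bx)$ has three or more support points.
\end{ass}

We use only two consequences: $e$ is not constant, and $\Pr(0<e<1)>0$.

Let $\TT$ consist of all $n$ assignments and the records of the treated subjects. A \emph{fitted score} $\hat e=\hat e(\bx)$ is a measurable function of $(\TT,\bx)$ with values in $[0,1]$. Let $\Es$ denote expectation over a new subject from the population, with $\TT$ held fixed. We call $\hat e$ \emph{consistent} if
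\begin{equation}\label{eq:cons}
\Es|\hat e(\bx)-e(\bx)|\pto0 .
\end{equation}
SVO use a parametric model,
\begin{equation}\label{eq:param}
e(\bx)=f(\bx;\alpha_0),\qquad \hat e(\bx)=f(\bx;\hat\alpha),\qquad \hat\alpha=\hat\alpha(\TT)\pto\alpha_0 ,
\end{equation}
with $f\in[0,1]$ continuous in $\alpha$. This implies \eqref{eq:cons}, because $\EE|f(\bx;\alpha)-e(\bx)|\to0$ as $\alpha\to\alpha_0$ by bounded convergence.

\subsection{M-Estimation}

We need only the vocabulary of this theory. An M-estimator $\hat\eta$ of $\eta_0$ solves $\Pn\Lambda(\hat\eta)=0$, where $\Lambda(\eta)$ is a function of a subject's record with $\EE\Lambda(\eta_0)=0$. Its \emph{sandwich variance} is $ABA'/n$, where
\begin{equation}\label{eq:sandwich}
A=\left\{\EE\,\frac{\partial\Lambda}{\partial\eta'}(\eta_0)\right\}^{-1},
\qquad B=\EE\left[\Lambda(\eta_0)\Lambda(\eta_0)'\right].
\end{equation}

\section{GEEPERS}\label{sec:geepers}

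\subsection{Building Intuition: Known Principal Scores}

Let $\bg=\bg(\bx)$ be a known vector of covariate transformations. Throughout, $1$ and the entries of $\bg$ are linearly independent (delete any redundant entries), and the moments in the normal equations exist:
\begin{equation}\label{eq:moments}
\EE\left[(1+|\bg|)(1+|\bg|+|Y|)\right]<\infty .
\end{equation}
The identifying assumption is SVO's Assumption~4$'$.

\begin{ass}[Residualized Covariate Independence]\label{ass:rci}
For some vector $\gamma$, both $\EE[Y_C-\gamma'\bg\mid S_T,\bx]$ and $\EE[Y_T-\gamma'\bg\mid S_T,\bx]$ are functions of $S_T$ alone.
\end{ass}

Since $S_T$ is binary, these functions can be written $\beta_0+\beta_1S_T$ and $(\beta_0+\beta_2)+(\beta_1+\beta_3)S_T$. Subtracting gives $\tau^s=\beta_2+s\beta_3$. With $\theta_0=(\beta_0,\beta_1,\beta_2,\beta_3,\gamma')'$, randomization gives
\begin{equation}\label{eq:model}
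\EE[Y\mid Z,S_T,\bx]=w(Z,S_T)'\theta_0,\qquad w(z,s)=(1,s,z,zs,\bg')'.
\end{equation}
This regression cannot be fit, as $S_T$ is missing in the control arm. Define the substitutes
\[
R=ZS+(1-Z)e(\bx),\qquad X=w(Z,R).
\]
The substitution leaves the model correct and of full rank.

\begin{lemma}\label{lem:reg}
Under Assumptions~\ref{ass:sm}--\ref{ass:rci}, $\EE[Y\mid Z,S,\bx]=X'\theta_0$, and $G=\EE[XX']$ is nonsingular.
\end{lemma}

With known scores, then, \geepers{} is an ordinary linear regression.

\subsection{Estimated Principal Scores}

In practice the regressors are $\hat R=ZS+(1-Z)\hat e(\bx)$ and $\hat X=w(Z,\hat R)$. Any error this causes is zero for treated subjects. The next lemma says that such an error is negligible in the sample as soon as it is negligible for one new subject.

\begin{lemma}\label{lem:split}
Let $h=h_n(Y,Z,S,\bx;\TT)\ge0$ be measurable and equal to zero when $Z=1$. If $\Es h\pto0$, then $\Pn h\pto0$.
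\end{lemma}

We will apply it once for consistency and once for normality. To state the conditions for the latter, let $X(\alpha)$ be $X$ with $f(\bx;\alpha)$ in place of $e(\bx)$, and put
\[
\psi(\alpha,\theta)=X(\alpha)\{Y-X(\alpha)'\theta\},\qquad \psi_0=X(Y-X'\theta_0).
\]

\begin{ass}[Regularity]\label{ass:reg}
The scores follow \eqref{eq:param}, and $\hat\alpha$ is an M-estimator with estimating function $\omega(\alpha)=Z\,\Omega(\bx,S;\alpha)$. With $\omega_0=\omega(\alpha_0)$:
\begin{enumerate}
\item[(i)] $\omega_0$ and $\psi_0$ have finite variances;
\item[(ii)] $J\sqrt n(\hat\alpha-\alpha_0)=-\sqrt n\,\Pn\omega_0+o_p(1)$, where $J=\EE[\partial\omega(\alpha_0)/\partial\alpha']$ is nonsingular;
\item[(iii)] $\dot\psi=\partial\psi(\alpha_0,\theta_0)/\partial\alpha'$ has a finite mean $D$, and
$\EE|\psi(\alpha,\theta_0)-\psi_0-\dot\psi\,(\alpha-\alpha_0)|=o(|\alpha-\alpha_0|)$.
\end{enumerate}
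\end{ass}

Part (ii) concerns the score model alone: it is the usual form of SVO's hypothesis that $\hat\alpha$ is asymptotically normal. Part (iii) is differentiability in mean at one point. Both \eqref{eq:moments} and Assumption~\ref{ass:reg} follow from SVO's regularity conditions (Appendix~\ref{app:sandwich}).

\begin{prop}[\geepers]\label{prop:main}
Suppose Assumptions~\ref{ass:sm}--\ref{ass:rci} hold and $\hat e$ is consistent. Let $\hat\theta$ be the OLS coefficients of $Y$ on $\hat X$, and let $\hat\tau^0=\hat\beta_2$ and $\hat\tau^1=\hat\beta_2+\hat\beta_3$.
\begin{enumerate}
\item[(a)] $\hat\tau^0\pto\tau^0$ and $\hat\tau^1\pto\tau^1$.
\item[(b)] If the scores follow \eqref{eq:param} and $\hat\alpha$ is an M-estimator with estimating function $\omega$, then $\hat\eta=(\hat\alpha',\hat\theta')'$ is an M-estimator with estimating function $\Lambda=(\omega',\psi')'$.
\item[(c)] Under Assumption~\ref{ass:reg}, $\sqrt n(\hat\eta-\eta_0)\rightarrow_d N(0,ABA')$, with $A$ and $B$ as in \eqref{eq:sandwich}.
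\end{enumerate}
\end{prop}

Replacing the coordinate $\beta_3$ by $\beta_2+\beta_3$ makes $\hat\tau^0$ and $\hat\tau^1$ coordinates of $\hat\eta$. They are therefore M-estimators, jointly asymptotically normal with sandwich variance, which is the full conclusion of SVO's Proposition~2.

\section{Discussion}\label{sec:discussion}

\geepers{} is a correctly specified regression, perturbed in one arm by a function learned from the other. Proving the theorem from that description has two by-products.

First, Proposition~\ref{prop:main} omits SVO's hypothesis that $e$ be linearly independent of $\bg$. The treatment arm determines $\gamma$, after which any variation in $e$ separates the two control means. \citet[Remark~2]{jd} point to the same mechanism in a probit model. With interactions the arms no longer share $\gamma$, and a stronger condition is required (Appendix~\ref{app:int}).

Second, SVO ask about nonparametric and overfit score models. Part (a) allows any method of fitting the treatment arm whose out-of-sample error \eqref{eq:cons} vanishes, however closely it fits its training data. We do not obtain standard errors for such methods; part (c), like the original theorem, is parametric.

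\appendix
\section{Appendix: Proofs and Calculations}

\subsection{Proof for Lemma~\ref{lem:reg}}\label{app:l1}

We have $\EE[S_T\mid Z,S,\bx]=R$. Indeed, $S_T=S$ when $Z=1$, while $S$ is constant when $Z=0$, and $\EE[S_T\mid Z=0,\bx]=e$ by randomization. Since $S=ZS_T$ and $w(z,s)$ is affine in $s$, conditioning \eqref{eq:model} on $(Z,S,\bx)$ gives $\EE[Y\mid Z,S,\bx]=w(Z,R)'\theta_0$.

For the rank, suppose $(v_0,v_1,v_2,v_3,u')X=0$ almost surely. By randomization, the two arms give
\[
(v_0+v_2)+(v_1+v_3)S_T+u'\bg=0\qquad\text{and}\qquad v_0+v_1e+u'\bg=0
\]
almost surely. Taking the variance of the first equation given $\bx$ yields $(v_1+v_3)^2e(1-e)=0$, so $v_1+v_3=0$. Hence $u=0$ and $v_0+v_2=0$. As $e$ is not constant, the second equation now gives $v_0=v_1=0$, so every coefficient is zero. \qed

\subsection{Proof for Lemma~\ref{lem:split}}

Let $q=\Pr(Z=0)$. Treated subjects contribute nothing to $\Pn h$. Given $\TT$, each control record has the population distribution conditional on $Z=0$, so its value of $h$ has mean $\Es h/q$. Thus $\EE[\Pn h\mid\TT]\le\Es h/q$. For $t>0$, Markov's inequality given $\TT$ and bounded convergence yield
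\[
\Pr(\Pn h>t)\le\EE\min\{1,\ \Es h/(qt)\}\to0. \tag*{\qed}
\]

\subsection{Proof for Proposition~\ref{prop:main}}\label{app:main}

Lemma~\ref{lem:reg} gives $\EE\psi_0=0$. This proves (b), since $\Pn\psi(\hat\alpha,\hat\theta)=0$ are the normal equations. For any fitted score, with $\hat\psi=\hat X(Y-\hat X'\theta_0)$, the normal equations read
\begin{equation}\label{eq:exact}
(\Pn\hat X\hat X')(\hat\theta-\theta_0)=\Pn\hat\psi .
\end{equation}

For (a), take $h=|\hat X\hat X'-XX'|+|\hat\psi-\psi_0|$. The entries of $XX'$ and $\psi_0$ are polynomials of degree at most two in $R\in[0,1]$. Hence $h\le(1-Z)H|\hat e-e|$, where $H$ is a constant multiple of the integrable variable in \eqref{eq:moments}. For every $K$,
\[
\Es h\le K\,\Es|\hat e-e|+\EE[H\,1\{H>K\}],
\]
so $\Es h\pto0$, on letting $n$ and then $K$ grow. By Lemma~\ref{lem:split} and the law of large numbers, $\Pn\hat X\hat X'\pto G$ and $\Pn\hat\psi\pto0$. Since $G$ is nonsingular, \eqref{eq:exact} has a unique solution with probability tending to one, and $\hat\theta\pto\theta_0$. Therefore $\hat\tau^s\pto\beta_2+s\beta_3=\tau^s$.

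For (c), take $h=\sqrt n\,|\hat\psi-\psi_0-\dot\psi\,(\hat\alpha-\alpha_0)|$. This is zero when $Z=1$, where $\psi$ does not depend on $\alpha$. Assumption~\ref{ass:reg}(i)--(ii) give $\sqrt n(\hat\alpha-\alpha_0)=O_p(1)$, so (iii) gives $\Es h\pto0$. By Lemma~\ref{lem:split} and $\Pn\dot\psi\pto D$, equation \eqref{eq:exact} becomes
\[
\{G+o_p(1)\}\sqrt n(\hat\theta-\theta_0)=\sqrt n\,\Pn\psi_0+D\sqrt n(\hat\alpha-\alpha_0)+o_p(1).
\]
The right side is $O_p(1)$, and hence so is $\sqrt n(\hat\theta-\theta_0)$. Stacking this equation under (ii),
\begin{equation}\label{eq:stack}
\begin{pmatrix}J&0\\ D&-G\end{pmatrix}\sqrt n(\hat\eta-\eta_0)=-\sqrt n\,\Pn\Lambda(\eta_0)+o_p(1).
\end{equation}
The matrix is nonsingular and equals $\EE[\partial\Lambda(\eta_0)/\partial\eta']=A^{-1}$. The right side converges in distribution to $N(0,B)$ by the central limit theorem, and (c) follows. \qed

\subsection{The Version with Interactions and a Proof}\label{app:int}

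Now let $w(z,s)=(1,s,z,zs,\bg',s\bg',z\bg',zs\bg')'$, with coefficients $\theta_0=(\beta_0,\dots,\beta_3,\gamma_1',\dots,\gamma_4')'$, and define $X$, $\hat X$, $G$, $\psi$ and $\hat\theta$ from this $w$. The estimators in SVO's Proposition~3 are
\[
\hat\tau^s=\hat\beta_2+s\hat\beta_3+(\hat\gamma_3+s\hat\gamma_4)'\bar{\bg}_s ,
\]
where $\bar{\bg}_s$ is the mean of $\bg$ among treated subjects with $S=s$.

\begin{prop}\label{prop:int}
Suppose that Assumptions~\ref{ass:sm}--\ref{ass:vps} hold, $\EE[Y\mid Z,S_T,\bx]=w(Z,S_T)'\theta_0$, $\hat e$ is consistent, and
\begin{equation}\label{eq:rank}
\text{the entries of $(1,\bg,e,e\bg)$ are linearly independent.}
\end{equation}
Then $\hat\tau^s\pto\tau^s$ for $s=0,1$. If $\hat\alpha$ in \eqref{eq:param} is an M-estimator, so is $(\hat\alpha,\hat\theta,\hat\tau^0,\hat\tau^1)$. Under Assumption~\ref{ass:reg} this vector is asymptotically normal with its sandwich variance.
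\end{prop}

\begin{proof}
A linear relation among the entries of $X$ has the form $a_Z+b_ZR=0$, with $a_0,a_1,b_0,b_1$ in the span of $(1,\bg)$. Conditioning on $(Z,\bx)$ gives $a_z+b_ze=0$ for $z=0,1$, so the relation is trivial by \eqref{eq:rank}. Thus $G$ is nonsingular. Since $w$ is still affine in $s$, the first paragraph of Appendix~\ref{app:l1} and the analysis of $\hat\theta$ in Appendix~\ref{app:main} apply unchanged.

Put $c_s=w(1,s)-w(0,s)$, $I_s=1\{Z=1,S=s\}$ and $\kappa_s(\theta,t)=I_s(c_s'\theta-t)$. By randomization $\tau^s=\EE[c_s'\theta_0\mid S_T=s]$, so $\EE\kappa_s(\theta_0,\tau^s)=0$. The definition of $\hat\tau^s$ says that $\Pn\kappa_s(\hat\theta,\hat\tau^s)=0$, so appending $\kappa_0,\kappa_1$ to $\Lambda$ gives the required estimating function. The same equation can be written
\[
(\Pn I_sc_s)'(\hat\theta-\theta_0)-(\Pn I_s)(\hat\tau^s-\tau^s)=-\Pn\kappa_s(\theta_0,\tau^s).
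\]
As $\EE I_s>0$, the law of large numbers gives $\hat\tau^s\pto\tau^s$. Multiplied by $\sqrt n$, these identities supply the two new rows of \eqref{eq:stack}. The enlarged Jacobian is block triangular and nonsingular, and $\kappa_s$ has finite variance by \eqref{eq:moments}, so the central limit theorem applies as before.
\end{proof}

Condition \eqref{eq:rank} is equivalent to nonsingularity of $G$, since a relation $a+be=0$ gives $(1-Z)(a+bR)=0$. SVO's normality statement therefore already contains it, by assuming that $A$ exists. Their consistency statement asks only that $e$ be linearly independent of $\bg$. Read literally, that is not enough.

To see this, let $x$ be uniform on $[0,1]$, $g=\exp(-x)$ and $e=1/(1+g)$. The score is logistic, and $1,g,e$ are linearly independent. Given $(S_T,x)$, let $Y_T$ and $Y_C$ be Bernoulli with means
\[
\tfrac12\qquad\text{and}\qquad\tfrac12+t\{(1+g)S_T-1\},\qquad |t|\le\tfrac12 .
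\]
The interaction model holds, and $\tau^0=t$. But $Y_C$ given $x$ is Bernoulli$(\tfrac12)$ for every $t$, so the distribution of the observed data does not depend on $t$. No estimator of $\tau^0$ is consistent for all $t$. (\citet[Proposition~2]{kurbucz} gives a related non-identification construction in a different model.)

\subsection{Regularity Conditions and Sandwich Matrix Calculations}\label{app:sandwich}

The proofs above do not use this subsection.

\paragraph{SVO's conditions imply ours.}
For consistency, SVO bound the estimating function $X(Y-X'\theta)$ by an integrable variable that does not depend on $\theta$. Differencing in $\theta$ shows that $XX'$ is integrable, and hence so is $XY$. This gives \eqref{eq:moments}.

For normality, they assume that $A$ and $B$ exist and are finite, and that the second derivatives of the estimating equations $\Lambda$ are bounded near $\eta_0$ by an integrable variable $F$. Finiteness of $B$ gives Assumption~\ref{ass:reg}(i). Existence of $A$ makes $D$ finite and $J$ nonsingular. Taylor's theorem bounds the expectation in (iii) by a multiple of $|\alpha-\alpha_0|^2\,\EE F$. It also gives $0=\Pn\omega(\hat\alpha)=\Pn\omega_0+\{J+o_p(1)\}(\hat\alpha-\alpha_0)$, which implies (ii). We do not need their further assumption that $B$ is nonsingular.

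\paragraph{Estimating the sandwich.}
Under those same conditions, the sample versions of $A$ and $B$ evaluated at $\hat\eta$ are consistent, in both propositions. Moving from $\eta_0$ to $\hat\eta$ changes $\Pn\,\partial\Lambda/\partial\eta'$ by $O_p(|\hat\eta-\eta_0|\,\Pn F)=o_p(1)$, which handles $A$. Near $\eta_0$ the first derivative of $\Lambda$ has an integrable bound $L$, so with probability tending to one
\[
\Pn|\Lambda(\hat\eta)-\Lambda(\eta_0)|^2\le n|\hat\eta-\eta_0|^2\cdot\frac{\max_iL_i}{n}\cdot\Pn L .
\]
The outer factors are $O_p(1)$. The middle one is $o_p(1)$, because $n\Pr(L>nt)\to0$ for every $t>0$. The Cauchy--Schwarz inequality and the law of large numbers then give $\Pn\Lambda(\hat\eta)\Lambda(\hat\eta)'\pto B$.

\paragraph{A closed form.}
Since $\omega_0$ is a function of $(Z,S,\bx)$, Lemma~\ref{lem:reg} gives $\EE[\psi_0\omega_0']=0$. By \eqref{eq:stack}, the limiting covariance of $\sqrt n(\hat\theta-\theta_0)$ is therefore
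\[
G^{-1}\left\{\EE[\psi_0\psi_0']+DV_\alpha D'\right\}G^{-1},
\qquad V_\alpha=J^{-1}\EE[\omega_0\omega_0'](J^{-1})' .
\]
This is the robust OLS covariance plus a positive semidefinite term for the estimated scores, the form familiar from two-step estimation with uncorrelated steps \citep{mt}.

\end{document}
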